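# Global Convergence of Linearized ADMM for Double Core Tensor Factorization without Coercivity or a Large Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the linearized ADMM that Tarzanagh and Michailidis proposed for double core tensor (DCOT) factorization. Guarantees for ADMM with nonlinear constraints typically need a large penalty, together with a coercive objective or iterates assumed to be bounded. We prove convergence, with a uniform bound on the length of the primal–dual path, under two weaker conditions. First, the penalty exceeds twice the weak convexity modulus of the loss, so every positive penalty is allowed for a convex loss. Second, negative subgradients do not point straight outward at infinity. The constants in both conditions are optimal. We verify the second condition for unpenalized, orthonormal, nonnegative and sparse nonnegative factorizations, with arbitrary ties in the heterogeneous core. The loss need not have a globally Lipschitz gradient, which admits the Poisson and Gamma models. For the unpenalized model with generic data, we also obtain linear convergence to a local minimizer from almost every suitably scaled start.

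**Keywords:** Double core tensor factorization, linearized ADMM, noncoercive optimization, subanalytic functions, global convergence

## 1 Introduction

Low-rank tensor models are usually fitted by updating one factor at a time. The DCOT model of Tarzanagh and Michailidis (2022) extends the Tucker decomposition to heterogeneous data. Its core is the sum of a global part and a part whose entries are tied within subgroups. The model is fitted by a linearized ADMM. The main theorem of that paper asserts convergence to a stationary point when the loss has an $L_F$-Lipschitz gradient, the penalty satisfies $\gamma>2L_F$, and the augmented Lagrangian has the Kurdyka–Łojasiewicz (KL) property.

Three issues remain: (i) boundedness, (ii) the size of the penalty, and (iii) the quality of the limit. The published proof infers that the iterates are bounded from a bound on their successive differences. This step cannot be repaired under the stated hypotheses, which allow problems with no stationary point (Proposition 5). Assuming coercivity would exclude the unpenalized and nonnegative models, because rescaling the factors against the cores preserves the fit. Next, the condition $\gamma>2L_F$ cannot be met for the Poisson and Gamma losses, where $L_F=\infty$. Finally, a stationary point may be a saddle, and no rate is given.

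The *key contributions* of this paper are:

- **I.** A global convergence theorem for the same algorithm, with constant parameters, that assumes neither coercivity nor bounded primal or dual iterates. It holds for every $\gamma>2\mu$, where $\mu$ is the weak convexity modulus of the loss, under an angle condition at infinity. Both conditions are sharp (Theorem 3 and Proposition 5).
- **II.** A verification of the angle condition for the principal noncoercive DCOT models, including some with nonconvex and discontinuous penalties (Proposition 2).
- **III.** Linear convergence to a local minimizer for the unpenalized model with generic data (Theorem 7).

### 1.1 Related Literature

The closest results concern ADMM with nonlinear constraints. Gao et al. (2020) treat multiaffine constraints with a large penalty and an objective that is coercive on the feasible set. Bolte et al. (2018), Hien and Papadimitriou (2022), and El Bourkhissi and Necoara (2025) allow more general couplings. They prove convergence of bounded sequences under a large or adaptively increased penalty. For linear couplings, Lin et al. (2026) handle a nonsmooth loss and derive boundedness, given bounded sublevel sets and a large penalty. The quantity $2\mu$ appears in the tight two-block analysis of Themelis and Patrinos (2020), where the penalty must also dominate the Lipschitz constant.

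A second line of work removes coercivity for primal methods. Josz (2023) bounds the length of small-step gradient descent when all gradient trajectories are bounded. Josz et al. (2024) develop this approach for proximal methods and apply it to nonnegative matrix factorization. Yang (2026) covers nonnegative Tucker models by adding control potentials to the updates, which changes the algorithm. For factorizations, trajectories are usually bounded through balancing identities (Du et al., 2018). General ties in a second core destroy the matrix form of these identities.

Our angle condition is related to the gradient conjecture at infinity (Grandjean, 2007; Do et al., 2026). For a *smooth gradient flow*, boundedness under our condition follows from the finite spherical length proved there. We need a different argument, since the objective is nonsmooth, the method is discrete and primal–dual, and the bound must be uniform in the step size.

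Several of our tools are borrowed. We bound lengths by curves of least slope (Kurdyka, 1998; D'Acunto and Kurdyka, 2021) and weight the slope by the norm (Kurdyka et al., 2000). We also use the summation argument of Bolte et al. (2014), in the uniform form of Josz (2023), and De Giorgi's variational interpolation (Ambrosio et al., 2008).

Section 2 gives the model and assumptions, Section 3 the algorithm and main theorem, and Section 4 the rate. Section 5 concludes. All proofs are in the Appendices.

**Notation.** Matrices and tensors carry the Frobenius norm, $\times_n$ is the mode-$n$ product, and $\partial$ is the limiting subdifferential. *Coercive* means having bounded sublevel sets. *Definable* means globally subanalytic. This class contains semialgebraic functions and restrictions of analytic functions to compact boxes.

## 2 The Penalized DCOT Problem

**Definition 1 (DCOT).** Let $U^{(n)}\in\mathbb R^{I_n\times R_n}$ and $G,H\in\mathbb R^{R_1\times\cdots\times R_N}$. The tensor represented by $x=(U^{(1)},\dots,U^{(N)},G,H)$ is
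$$\Phi(x)=(G+H)\times_1U^{(1)}\cdots\times_NU^{(N)}.$$

Write $x^\ell$, $\ell\in\{1,\dots,N,G,H\}$, for the blocks of $x$. The estimator minimizes
$$f(x)=F(\Phi(x))+Q(x)+J(x),\qquad J(x)=\sum_\ell J_\ell(x^\ell).\tag{1}$$
Here $F$ is the loss. The penalties $J_\ell$ absorb the tuning parameters and constraints. In particular, $J_H$ includes the indicator of the subspace of tied cores. The term $Q$ allows a smooth penalty that couples blocks, and may be zero.

**Assumption 1.**

1. Each $J_\ell$ is proper, lower semicontinuous (lsc) and nonnegative, and $Q$ is a nonnegative polynomial.
2. $F$ is lsc with values in $[0,\infty]$. Its domain $\mathcal D$ is nonempty, open and convex, and $F$ has a locally Lipschitz gradient on $\mathcal D$. For some $\mu\ge0$, the function $F+\frac\mu2\|\cdot\|_F^2$ is convex.
3. For every $c$, the restriction of $f$ to $\{f\le c\}$ is definable.

For semialgebraic penalties, item 3 holds if $F$ is semialgebraic. It also holds if $F$ is analytic on $\mathcal D$ and either $F$ or $f$ is coercive, since $\Phi(\{f\le c\})$ then lies in a compact subset of $\mathcal D$.

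Fix weights $w_\ell>0$, which will be the relative sizes of the proximal parameters. Norms and subgradients in $x$ refer to the inner product $\langle x,y\rangle=\sum_\ell w_\ell\langle x^\ell,y^\ell\rangle_F$. Put $r(x)=(1+\|x\|^2)^{1/2}$.

**Assumption 2.** For every $c$ there are $\kappa\in(0,1)$ and $B_0\ge1$ such that
$$\langle-p,x\rangle\le\kappa\|p\|\|x\|\qquad\text{whenever } f(x)\le c,\quad r(x)\ge B_0,\quad p\in\partial f(x).$$

With $\kappa=1$ this is the Cauchy–Schwarz inequality. Thus the assumption only excludes sequences tending to infinity along which a negative subgradient becomes radial and outward.

### 2.1 Smoothing Loss Functions

Up to additive constants, the smoothed negative log-likelihoods of Tarzanagh and Michailidis (2022) have the form
$$F(Z)=\sum_{\mathbf i}\big(\omega_{\mathbf i}\,\varphi(z_{\mathbf i})-b_{\mathbf i}\,\chi(z_{\mathbf i})\big).\tag{2}$$
Here $\omega_{\mathbf i}$ is the total similarity weight between entry $\mathbf i$ and the observed entries, which we take to be positive. The number $b_{\mathbf i}$ is the corresponding weighted sum of observations.

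| Model | $\varphi(z)$ | $\chi(z)$ | Domain | Data | $\mu$ |
|---|---|---|---|---|---|
| Gaussian | $z^2$ | $2z$ | $\mathbb R$ | any $b_{\mathbf i}$ | $0$ |
| Bernoulli | $\log(1+e^z)$ | $z$ | $\mathbb R$ | $0<b_{\mathbf i}<\omega_{\mathbf i}$ | $0$ |
| Poisson | $z$ | $\log z$ | $z>0$ | $b_{\mathbf i}>0$ | $0$ |
| Gamma | $\log z$ | $-1/z$ | $z>0$ | $b_{\mathbf i}>0$ | $\max_{\mathbf i}\omega_{\mathbf i}^3/(27b_{\mathbf i}^2)$ |

All four losses are analytic and coercive, even when entries are missing. After adding a constant, they satisfy Assumption 1(2).

### 2.2 Examples of Admissible Models

Call $J_H$ *scale invariant* if $J_H(sH)=J_H(H)$ for all $s>0$. This allows any pattern of ties, sign constraints and sparsity constraints.

**Proposition 2.** Under Assumption 1, Assumption 2 holds in the following cases.

- **(a)** $f$ is coercive.
- **(b)** $J_G$ and $J_H$ are coercive, $J_1=\dots=J_N=0$, and $Q=\lambda\prod_n\|U^{(n)}\|_F^2$ with $\lambda>0$.

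It also holds in cases (c) and (d), provided that $F$ is coercive, $Q=0$, $J_H$ is scale invariant, and
$$4Nw_H>(N-1)^2w_G.\tag{3}$$

- **(c)** $J_G=0$, and each mode is free or compact. *Free* means $J_n(UA)=J_n(U)$ for all invertible $A$. *Compact* means that $\operatorname{dom}J_n$ lies in a compact set of matrices of full column rank.
- **(d)** All blocks are constrained to be nonnegative. $J_G$ is the indicator of the nonnegative tensors supported in a given index set, $\operatorname{dom}J_H\subset\operatorname{dom}J_G$, and each mode is free or compact. Now *free* means $J_n(UA)=J_n(U)$ for all positive diagonal $A$. *Compact* means that $\operatorname{dom}J_n$ lies in a compact set of matrices with no zero column.

Condition (3) restricts only the choice of step sizes, and equal weights satisfy it for $N\le5$.

Cases (a), (b) and (d) contain the image, recommender and Omics models of Tarzanagh and Michailidis (2022), respectively. Case (c) contains unpenalized and orthonormal DCOT. Case (d) also contains nonnegative CP and Tucker factorizations with $\ell_0$ penalties or constraints on the factors.

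Their remaining model, for dictionary learning, puts norm penalties on the cores and none on the factors. Differentiating along $(U^{(1)},0,\dots,0,-G,-H)$ shows that all its critical points have $G=H=0$. That model therefore needs normalized factors, and it then falls under (a).

## 3 The Linearized ADMM Method

Introduce the constraint $Z=\Phi(x)$ with multiplier $Y$, and let $T=(x,Z,Y)$. The augmented Lagrangian is $\mathcal L=F(Z)+J(x)+\bar{\mathcal L}$, where
$$\bar{\mathcal L}(x,Z,Y)=Q(x)+\langle Y,\Phi(x)-Z\rangle_F+\tfrac\gamma2\|\Phi(x)-Z\|_F^2 .$$
The point $T$ is stationary for $\mathcal L$ exactly when $Z=\Phi(x)$, $Y=\nabla F(Z)$ and $0\in\partial f(x)$.

> **Algorithm 1.** Given $T_0$, $\gamma>\mu$ and $\rho>0$, repeat for $k=0,1,\dots$
>
> - For $\ell=1,\dots,N,G,H$ in turn, set $g_k^\ell=\nabla_\ell\bar{\mathcal L}(x_{k+1}^{<\ell},x_k^{\ge\ell},Z_k,Y_k)$ and choose
> $$x_{k+1}^\ell\in\arg\min_u\ J_\ell(u)+\langle g_k^\ell,u-x_k^\ell\rangle+\tfrac\rho2\|u-x_k^\ell\|^2 .$$
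> - Set $Z_{k+1}=\arg\min_Z\mathcal L(x_{k+1},Z,Y_k)$.
> - Set $Y_{k+1}=Y_k+\gamma(\Phi(x_{k+1})-Z_{k+1})$.

For $Q=0$ this is the method of Tarzanagh and Michailidis (2022), with proximal parameters $\rho w_\ell$, the ties imposed through $J_H$, and the opposite sign convention for $Y$. All subproblems have solutions. The $Z$-subproblem is strongly convex, and its optimality condition is
$$Y_{k+1}=\nabla F(Z_{k+1}).\tag{4}$$
A *run* is any sequence the algorithm can generate.

### 3.1 Global Convergence

**Theorem 3 (Global Convergence).** Let Assumptions 1 and 2 hold, and let $\gamma>2\mu$. Let $\mathcal T_0$ be a bounded set of starting points on which $f(x_0)$ is bounded. There are $\bar\rho,\Lambda<\infty$ such that, for every $\rho\ge\bar\rho$, every run from $\mathcal T_0$ satisfies
$$\sum_{k\ge0}\|T_{k+1}-T_k\|\le\Lambda,\qquad\sum_{k\ge1}\operatorname{dist}(0,\partial\mathcal L(T_k))\le\Lambda\rho,$$
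and converges to a stationary point of $\mathcal L$. The same holds for any polynomial map $\Phi$ and any number of blocks.

In particular, the smallest stationarity residual among $T_1,\dots,T_k$ is at most $\Lambda\rho/k$. The threshold $\bar\rho$ is not explicit, but it need not be known.

**Corollary 4.** Under the same assumptions, fix $T_0$ with $f(x_0)<\infty$ and any $\rho>0$. Whenever the path length of the current run exceeds $\rho$, double $\rho$ and restart from $T_0$. There are finitely many restarts, and the last run converges to a stationary point.

Neither $\kappa<1$ nor $\gamma>2\mu$ can be relaxed to a weak inequality.

**Proposition 5 (Sharpness).**

- **(a)** There is a DCOT problem satisfying Assumption 1, with a strongly convex quadratic loss and convex semialgebraic penalties, that has no stationary point. No run converges, whatever the parameters.
- **(b)** For every $\mu>0$, there are a DCOT problem satisfying Assumptions 1 and 2 and a starting point with $f(x_0)<\infty$ from which the algorithm fails to converge for all $\gamma\in(\mu,2\mu]$ and all $\rho>0$.

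**Remark 6.** The problem in (a) meets all hypotheses of the global convergence theorem of Tarzanagh and Michailidis (2022), so that theorem needs a further condition. Assumption 2 is strictly weaker than the usual remedy, coercivity. One can always take $\mu\le L_F$, and $\mu=0$ for convex losses. Theorem 3 uses definability where the earlier statement uses the KL property, but subanalyticity is also how that property is verified there. The threshold $\bar\rho$ may grow as $\gamma$ decreases to $2\mu$.

## 4 Linear Convergence to a Local Minimizer

We now specialize to the unpenalized model.

**Assumption 3.** The loss is the Gaussian, Bernoulli or Poisson loss (2). We have $N\ge3$ and $2\le R_n\le\min\{I_n,\prod_{m\ne n}R_m\}$ for all $n$. The only penalty is the indicator $J_H$ of a subspace $\mathcal H$ that is invariant under mode-1 and mode-2 multiplication by square matrices. The weights satisfy (3).

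After relabeling the modes, the condition on $\mathcal H$ holds whenever the ties equate slices along a single mode.

**Theorem 7 (Convergence Rate).** Under Assumption 3, the following holds for Lebesgue almost every admissible $b$. Let $\gamma>0$, and let $\mathcal T_0$ be a compact set of starting points satisfying $f(x_0)<\infty$ and
$$w_n\,\sigma_{\min}(U_0^{(n)})^2>w_G\|G_0\|_F^2+w_H\|H_0\|_F^2,\qquad n=1,\dots,N.\tag{5}$$
There is $\bar\rho$ such that, for each $\rho\ge\bar\rho$ and almost every $T_0\in\mathcal T_0$,
$$\|T_k-T_*\|\le C\zeta^k\qquad\text{for some }C<\infty,\ \zeta<1 .$$
Here $x_*$ is a local minimizer of $f$, and $Z_*$ has multilinear rank $(R_1,\dots,R_N)$. The measure on starting points is Lebesgue measure on the subspace $\{H\in\mathcal H\}$.

**Remark 8.** Condition (5) holds for orthonormal initial factors once $w_1,\dots,w_N$ are large. The condition on $b$ holds almost surely for fully observed Gaussian data with a nonsingular similarity matrix. In general it holds after an arbitrarily small random perturbation of $b$ with a density.

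Hu and Ye (2025) use generic nondegeneracy to obtain linear rates for least squares over smooth varieties, and saddle avoidance through stable manifolds follows Lee et al. (2016). The additional difficulty here is that the Tucker parametrization is singular and has higher-order saddles (Frandsen and Ge, 2020). We use (5) to keep the limit away from them.

## 5 Conclusion

Linearized ADMM for DCOT converges without a coercive objective, a globally Lipschitz gradient or a large penalty. An angle condition at infinity and the bound $\gamma>2\mu$ suffice, and both constants are optimal. For the unpenalized model with generic data, the method converges linearly to a local minimizer from almost every start satisfying (5). We do not obtain explicit bounds on $\bar\rho$ and $\Lambda$, or global optimality of the limit.

# Appendices

## A Convergence Analysis

We use three standard facts. For the first two, see van den Dries and Miller (1996). The third follows from the projection formula of Bolte et al. (2007).

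- **(D1)** Definable families of nonempty sets have definable selections. A definable function of one variable is $C^1$ and monotone on each of finitely many intervals, which cover its domain up to a finite set. In a definable family, the number of intervals is bounded.
- **(D2)** A definable function on $(0,u_0)$ either vanishes near $0$ or has a convergent Puiseux expansion there, which can be differentiated termwise. In a definable family, only finitely many leading exponents occur.
- **(D3)** Let $f$ be lsc and definable, and let $x(u)$ be a definable curve in its domain. For all but finitely many $u$, we have $(f\circ x)'(u)=\langle p,x'(u)\rangle$ for every $p\in\partial f(x(u))$.

Put $h=F\circ\Phi+Q$ and $\beta=\gamma(\gamma-2\mu)/2>0$. In place of $\mathcal L$, we use the merit function
$$V_k=f(x_k)+\varepsilon_k^2,\qquad\varepsilon_k^2=\|Y_k-\nabla F(\Phi(x_k))\|_F^2+\beta\|Z_k-\Phi(x_k)\|_F^2,$$
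with $V_k=\infty$ if $\Phi(x_k)\notin\mathcal D$. Since $f$ is lsc, $\Phi(x_0)$ stays in a compact subset of $\mathcal D$ as $T_0$ ranges over $\mathcal T_0$. We can therefore fix $c>\sup_{\mathcal T_0}V_0$.

Take $\kappa$ and $B_0$ from Assumption 2 at level $c+1$, with $B_0\ge\sup_{\mathcal T_0}r(x_0)$. Setting $f=\infty$ outside $\{f\le c+1\}$ does not change $\partial f$ on $\{f<c+1\}$. On that set, $\partial f$ is therefore definable and (D3) applies. Write
$$\Delta_k=x_{k+1}-x_k,\quad d_k=\|\Delta_k\|,\quad a_k=d_k+\rho^{-3/4}\varepsilon_k,\quad D_k=V_k-V_{k+1},\quad r_k=r(x_k),$$
and $\sigma(x,t)=\operatorname{dist}(0,\partial f(x))+|t|$. Weak convexity gives
$$F(Z)\le F(Z')+\langle\nabla F(Z),Z-Z'\rangle_F+\tfrac\mu2\|Z-Z'\|_F^2\qquad(Z,Z'\in\mathcal D).\tag{6}$$

The first lemma describes one iteration inside a fixed ball.

**Lemma 9.** Fix $B\ge1$. There are $C<\infty$ and $q\in(0,1)$ such that the following holds for all large $\rho$. If $r_k\le B$ and $V_k\le c$, then
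$$\varepsilon_{k+1}\le q(\varepsilon_k+Cd_k),\qquad D_k\ge\rho a_k^2/6,\tag{7}$$
and some $p_{k+1}\in\partial f(x_{k+1})$ satisfies
$$\|p_{k+1}+\rho\Delta_k\|+\varepsilon_{k+1}\le C\rho^{3/4}a_k.\tag{8}$$
Moreover, there is a point $\tilde x_k$ with
$$\|\tilde x_k-x_k\|\le d_k,\quad|f(\tilde x_k)-f(x_k)|\le2D_k,\quad d_k\,\sigma(\tilde x_k,\varepsilon_k)\le(1+C\rho^{-1/4})D_k.\tag{9}$$

**Proof.** Drop the index $k$ and mark the index $k+1$ by a plus sign. Constants are independent of $\rho$ and of the iterate.

*Primal step.* The set $\{r\le B,\ f\le c\}$ is compact, and $\nabla h$ and $\nabla F\circ\Phi$ are Lipschitz on a compact neighborhood of it. Since $\varepsilon^2\le c$, both $Z$ and $Y$ are bounded. Block by block, we get $\|g^\ell\|\le C$ and $\frac\rho2\|\Delta^\ell\|^2\le c+C\|\Delta^\ell\|$. Hence $d\le C\rho^{-1/2}$.

Let $\psi(u)=J(u)-J(x)+\langle g,u-x\rangle$. We have $\|\nabla_x\bar{\mathcal L}(x,Z,Y)-\nabla h(x)\|\le C\varepsilon$. So, for $u\in\operatorname{dom}J$ with $\|u-x\|\le d$,
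$$\|g-\nabla h(u)\|\le C(d+\varepsilon),\qquad|f(u)-f(x)-\psi(u)|\le Cd(d+\varepsilon).\tag{10}$$
Because $J$ is separable, $x^+$ minimizes $\psi+\frac\rho2\|\cdot-x\|^2$. In particular, $\psi(x^+)\le-\rho d^2/2$.

*Dual step.* Put $e=Z^+-\Phi(x^+)$ and $y=\nabla F(Z^+)-\nabla F(\Phi(x^+))$. By (4) and the multiplier update, $y+\gamma e=Y-\nabla F(\Phi(x^+))$, which has norm at most $\varepsilon+Cd$. Weak convexity gives $\langle y,e\rangle_F\ge-\mu\|e\|_F^2$. Therefore
$$(\varepsilon^+)^2+\beta\|e\|_F^2=\|y\|_F^2+\gamma(\gamma-2\mu)\|e\|_F^2\le\|y+\gamma e\|_F^2\le(\varepsilon+Cd)^2.\tag{11}$$
Thus $Z^+$ and $\nabla F(Z^+)$ are bounded, and (6) with $Z'=\Phi(x^+)$ bounds $F(Z^+)$. So $Z^+$ and $\Phi(x^+)$ lie in a fixed compact subset of $\mathcal D$, on which $\nabla F$ is Lipschitz. This gives $\varepsilon^+\le C\|e\|_F$. Inserting this in (11) proves the first part of (7).

*Descent.* By Young's inequality, $(\varepsilon^+)^2\le q\varepsilon^2+Cd^2$. With (10) and Young's inequality again,
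$$D\ge|\psi(x^+)|-Cd^2+\tfrac{1-q}2\varepsilon^2\ge\tfrac\rho3d^2+\tfrac{1-q}2\varepsilon^2 .$$
Since $\rho a^2\le2\rho d^2+2\rho^{-1/2}\varepsilon^2$, the second part of (7) follows. As $d+\varepsilon\le\rho^{3/4}a$, we also obtain
$$|\psi(x^+)|\le(1+C/\rho)D,\qquad d(d+\varepsilon)\le6\rho^{-1/4}D.\tag{12}$$
Optimality of $x^+$ gives $p^+=\nabla h(x^+)-g-\rho\Delta\in\partial f(x^+)$. Now (8) follows from (10) and (7).

*Interpolation.* Let $\tau=1/\rho$. For $0<s\le\tau$, let $u_s$ minimize $\psi+\|\cdot-x\|^2/(2s)$, with minimum value $\phi(s)\le0$, and put $\delta_s=\|u_s-x\|$. For $s<\tau$, comparing the minimizers $u_s$ and $x^+$ gives $\delta_s\le d$ and $\psi(x^+)\le\psi(u_s)\le0$.

The function $\phi$ is finite and concave in $1/s$. It is therefore locally Lipschitz, with $\phi'(s)=-\delta_s^2/(2s^2)$ almost everywhere. As $\int_0^\tau(-\phi')\le-\phi(\tau)$, some $s<\tau$ satisfies $\tau\delta_s^2/(2s^2)\le-\phi(\tau)$. For this $s$,
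$$|\psi(x^+)|=\frac{d^2}{2\tau}-\phi(\tau)\ge\frac{d^2}{2\tau}+\frac{\tau\delta_s^2}{2s^2}\ge\frac{d\,\delta_s}s .$$
Take $\tilde x=u_s$. Its optimality condition and (10) give $\sigma(\tilde x,\varepsilon)\le\delta_s/s+C(d+\varepsilon)$. Now (9) follows from (10) and (12). ∎

For $v<c+1$ and $1\le B\le\infty$, define
$$M(v,B)=\sup\Big\{\frac1{r(x)\,\sigma(x,t)}:\ f(x)+t^2=v,\ r(x)\le B\Big\},$$
with $1/0=\infty$ and $\sup\emptyset=0$. This function is definable and nondecreasing in $B$.

**Lemma 10.** Let $\bar v\in[0,c]$.

1. $\int_0^{c+1}M(v,B)\,dv\le C(1+\log B)$ for all finite $B\ge1$, with $C$ independent of $B$.
2. $\limsup_{u\downarrow0}uM(\bar v+u,\infty)<\infty$.
3. $\limsup_{u\downarrow0}uM(\bar v+u,u^{-\alpha})\le\kappa\alpha$ for every rational $\alpha>0$.
4. For some rational $\alpha>0$, the function $u\mapsto M(\bar v+u,u^{-\alpha})$ is integrable near $0$.

**Proof.** (1) Let $K>0$. Wherever $M(v,B)>0$, choose an admissible pair $(x(v),t(v))$ with $1/(r\sigma)\ge\frac12\min\{M,K\}$, definably in $(v,B,K)$. Differentiating $f(x)+t^2=v$ by (D3) gives $1\le\sigma\,(\|x'\|+2|t'|)$ outside a finite set. In orthonormal coordinates $\xi_i$ of $x$, it follows that
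$$\min\{M(v,B),K\}\le2\sum_i\frac{|\xi_i'|}{\sqrt{1+\xi_i^2}}+4|t'| .$$
Here $|\xi_i|\le B$ and $t^2\le c+1$. By (D1), the number of monotone pieces of $\xi_i$ and $t$ is bounded independently of $B$ and $K$. Integrate and let $K\to\infty$.

(2) and (3). If $M(v,\infty)=\infty$, then (D2) shows that $M(v,B)$ eventually exceeds a positive power of $B$. By part 1 and Fatou's lemma applied to $M(\cdot,B)/(1+\log B)$, such $v$ form a null set. This set is definable, hence finite.

Let $m(u)$ be $M(\bar v+u,\infty)$ or $M(\bar v+u,u^{-\alpha})$. It is finite for small $u$, and we may assume it is positive there. Choose an admissible definable curve $(x(u),t(u))$ with $1/(r\sigma)\ge(1-u)m(u)$. Let $p$ be a subgradient of least norm at $x(u)$. By (D3),
$$u=\langle p,ux'\rangle+2t\,ut' .$$
Since $t$ is bounded, (D2) gives $ut'\to0$. If $x$ is bounded near $0$, then also $ux'\to0$, so $u=o(\sigma)$ and $um(u)\to0$.

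Otherwise $x(u)=u^{-a}(\theta+o(1))$ with $a>0$ and $\theta\ne0$, and $ux'=-ax+o(r)$. Assumption 2 gives
$$u=a\langle-p,x\rangle+o(r\sigma)\le(\kappa a+o(1))\,r\sigma .$$
Thus $\limsup um(u)\le\kappa a$. In case (3), the constraint $r\le u^{-\alpha}$ forces $a\le\alpha$.

(4) For each finite $B$, part 1 shows that $M(\bar v+\cdot,B)$ either vanishes near $0$ or has leading exponent greater than $-1$. Only finitely many exponents occur, by (D2). Hence there is a rational $\vartheta<1$ for which
$$u_0(B)=\sup\{s\le1:\ M(\bar v+u,B)\le u^{-\vartheta}\text{ for }0<u<s\}$$
is positive for every finite $B$. Since $u_0$ is definable, $u_0(B)\ge B^{-n}$ for some integer $n\ge1$ and all large $B$. Take $\alpha=1/(2n)$. For small $u$ we have $u<u^{1/2}\le u_0(u^{-\alpha})$, so $M(\bar v+u,u^{-\alpha})\le u^{-\vartheta}$. ∎

We next bound path lengths by integrals of $M$. The constant $1$ in (14) is what permits every $\kappa<1$.

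**Lemma 11.** Fix a finite $B\ge1$ and $v_1<v_2\le c$, and put $m=M(\cdot,2B)$. Suppose that $r_k\le B$ and $V_k\in[v_1,v_2]$ for $i\le k\le j$. As $\rho\to\infty$, uniformly over runs and over $i,j$,
$$\sum_{k=i}^ja_k\le12B\int_{v_1}^{v_2}m+o(1),\tag{13}$$
$$\sum_{k=i}^j\frac{d_k}{r_k}\le\int_{v_1}^{v_2}m+o(1).\tag{14}$$
If in addition $r_k\ge B_0$ for $i<k\le j+1$, then
$$\log\frac{r_{j+1}}{r_i}\le\kappa\int_{v_1}^{v_2}m+o(1).\tag{15}$$

**Proof.** By (7), $V_k$ is nonincreasing and each $a_k$ is at most $\sqrt{6c/\rho}$. We may therefore discard any bounded number of terms.

*Proof of (13).* Partition $[v_1,v_2]$ into finitely many points and open intervals, with $m$ finite, continuous and monotone on each interval. The indices for which $V_k$ lies in a given cell form a range $i'\le k\le j'$. If the cell is a point, then $a_k=0$ for $i'\le k<j'$.

Suppose the cell is an interval. By (8), $\sigma(x_{k+1},\varepsilon_{k+1})\le2\rho a_k$. Hence $2B\rho a_k\,m(V_{k+1})\ge1$ for $i'\le k<j'$. If $m$ is nondecreasing on the cell, then for these $k$,
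$$\int_{V_{k+1}}^{V_k}m\ge m(V_{k+1})D_k\ge\frac{a_k}{12B}.$$
If it is nonincreasing, then for $i'<k<j'$,
$$\int_{V_{k+1}}^{V_k}m\ge m(V_k)D_k\ge\frac{a_k^2}{12Ba_{k-1}}\ge\frac{2a_k-a_{k-1}}{12B}.$$
Summing over $k$ and over the cells proves (13).

*Proof of (14).* Fix $\eta>0$. Let $\mathcal O$ be the $\eta$-neighborhood of the finite set on which $m$ is infinite or discontinuous. By (13) on each component, the indices with $V_k\in\mathcal O$ contribute at most $12B\int_{\mathcal O\cap[v_1,v_2]}m+o(1)$. If $D_k>\rho^{-1/4}$, then $d_k\le\sqrt{6D_k/\rho}\le\sqrt6\,\rho^{-3/8}D_k$. Those indices contribute $o(1)$ in total.

For each remaining index, both $[V_{k+1},V_k]$ and the value $\tilde v=f(\tilde x_k)+\varepsilon_k^2$ lie within $2\rho^{-1/4}$ of $V_k$. They therefore lie in a fixed compact set on which $m$ is bounded and uniformly continuous. Also, $r(\tilde x_k)\le r_k+d_k\le2B$. By (9),
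$$\frac{d_k}{r_k}\le(1+o(1))\,m(\tilde v)D_k=\int_{V_{k+1}}^{V_k}m+o(1)D_k .$$
Sum over $k<j$, then let $\rho\to\infty$ and finally $\eta\to0$. Since $m$ is integrable, (14) follows.

*Proof of (15).* Convexity of $r$, inequality (8) and Assumption 2 give
$$r_{k+1}-r_k\le\frac{\langle x_{k+1},\Delta_k\rangle}{r_{k+1}}\le\kappa d_k+C\rho^{-1/4}a_k .$$
Now use $\log(r_{k+1}/r_k)\le(r_{k+1}-r_k)/r_k$ together with (13) and (14). ∎

**Lemma 12.** Under Assumption 1, for any $\rho>0$ and $\gamma>\mu$, the limit of a convergent run is stationary.

**Proof.** The multiplier update gives $Z_*=\Phi(x_*)$. By (4) and (6), $F(Z_k)$ is bounded for $k\ge1$. Hence $Z_*\in\mathcal D$, $Y_*=\nabla F(Z_*)$ and $g_k\to\nabla h(x_*)$. Passing to the limit in the block subproblems and using lower semicontinuity,
$$J(x_*)\le J(u)+\langle\nabla h(x_*),u-x_*\rangle+\tfrac\rho2\|u-x_*\|^2\quad\text{for all }u.$$
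Thus $-\nabla h(x_*)\in\partial J(x_*)$. ∎

### Proof of Theorem 3

For $v\le c$, we measure how far small-step runs can travel before their merit drops below $v$:
$$\Gamma(v)=\max\Big\{B_0,\ \limsup_{\rho\to\infty}\ \sup\{r_k:\ V_0,\dots,V_{k-1}\ge v\}\Big\}.$$
The inner supremum is over all $k\ge0$ and all runs from $\mathcal T_0$ with parameter $\rho$. The function $\Gamma$ is nonincreasing, equals $B_0$ near $c$, and is constant for $v\le0$. We will show that $\Gamma(0)<\infty$.

*Step 1: an integral inequality.* We claim that, for $v_1<v_2\le c$ and finite $B\ge1$,
$$\min\{B,\Gamma(v_1)\}\le\Gamma(v_2)\exp\Big(\kappa\int_{v_1}^{v_2}M(v,2B)\,dv\Big).\tag{16}$$
Suppose $\Gamma(v_2)<B'<B''<\min\{B,\Gamma(v_1)\}$. For arbitrarily large $\rho$, some run first exceeds radius $B''$ at an index $j+1$ with $V_0,\dots,V_j\ge v_1$. By Lemma 9, $V_k$ is nonincreasing up to that index.

Let $i\le j$ be the last index with $r_i\le B'$. Since $r_{i+1}>B'>\Gamma(v_2)$, we have $V_i<v_2$ when $\rho$ is large. Thus (15) applies and gives $\log(B''/B')\le\kappa\int_{v_1}^{v_2}M(v,2B)\,dv$. This proves (16).

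Assume now that $\Gamma(0)=\infty$, and let $\bar v=\inf\{v:\Gamma(v)<\infty\}\in[0,c)$.

*Step 2: $\Gamma$ grows more slowly than every power.* Put
$$A=\limsup_{u\downarrow0}\frac{\log\Gamma(\bar v+u)}{\log(1/u)}\ge0 .$$
Inequality (16) with $B\to\infty$, together with Lemma 10(2), shows that $A<\infty$.

Let $\alpha>A$ be rational, and choose a small $u_1$ such that $8\Gamma(\bar v+s)\le s^{-\alpha}$ on $(0,u_1]$. Partition $[u,u_1]$ by points $s_l$ with $(s_{l+1}/s_l)^\alpha\le2$. Apply (16) on $[\bar v+s_l,\bar v+s_{l+1}]$ with $B=2\Gamma(\bar v+s_l)$. Then $2B\le s^{-\alpha}$ for $s\in[s_l,s_{l+1}]$, and summation gives
$$\log\Gamma(\bar v+u)\le\log\Gamma(\bar v+u_1)+\kappa\int_u^{u_1}M(\bar v+s,s^{-\alpha})\,ds.\tag{17}$$
Lemma 10(3) now yields $A\le\kappa^2\alpha$. Letting $\alpha\downarrow A$ gives $A\le\kappa^2A$, so $A=0$.

*Step 3: passing the level $\bar v$.* Since $A=0$, inequality (17) is available for the exponent of Lemma 10(4). Hence $B_1=\sup_{v>\bar v}\Gamma(v)$ is finite. By Lemma 10(1), there is $\delta\in(0,c-\bar v)$ with
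$$\kappa\int_{\bar v-\delta}^{\bar v+\delta}M(v,6B_1)\,dv\le\log2 .$$
Then (16) with $B=3B_1$ gives $\Gamma(\bar v-\delta)\le2B_1$, contradicting the definition of $\bar v$.

*Step 4: conclusion.* Thus $\Gamma(0)<\infty$, and for all large $\rho$ every run satisfies $r_k\le2\Gamma(0)$ for all $k$. By (13) and Lemma 10(1), $\sum_ka_k$ is bounded uniformly in $\rho$ and in the run. By (7), so is $\sum_k\varepsilon_k$. The definition of $\varepsilon_k$, together with (4) and (8), gives
$$\|T_{k+1}-T_k\|\le C(d_k+\varepsilon_k+\varepsilon_{k+1}),$$
$$\operatorname{dist}(0,\partial\mathcal L(T_{k+1}))\le C(\|p_{k+1}\|+\varepsilon_{k+1})\le C'\rho a_k .$$
Both bounds of the theorem follow, and Lemma 12 identifies the limit. The only property of $\Phi$ used was that it is polynomial. ∎

### Proof of Corollary 4

Apply Theorem 3 with $\mathcal T_0=\{T_0\}$. No restart occurs once $\rho\ge\max\{\bar\rho,\Lambda\}$. Whatever its value of $\rho$, the last run has finite length, so Lemma 12 applies. ∎

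## B Verification and Sharpness of the Assumptions

### Proof of Proposition 2

Case (a) is immediate. In the other cases, suppose Assumption 2 fails. Then there are points $x_j$ with $\|x_j\|\to\infty$ and $f(x_j)\le c$, and nonzero $p_j\in\partial f(x_j)$, such that $x_j/\|x_j\|$ and $-p_j/\|p_j\|$ converge to the same unit vector
$$\theta=(\bar U^{(1)},\dots,\bar U^{(N)},\bar G,\bar H).$$

Call a linear map $\Xi$ *neutral* if $s\mapsto f(x+s\Xi x)$ has right derivative $0$ at $s=0$ for every $x\in\operatorname{dom}f$. For such a map, $\langle p,\Xi x\rangle\le0$ for all regular subgradients $p$ at $x$, and hence for all limiting ones. Consequently,
$$\langle\theta,\Xi\theta\rangle\ge0\quad\text{for every neutral }\Xi.\tag{18}$$

*Case (b).* The cores and $Q$ are bounded along the sequence. So $\bar G=\bar H=0$ and some $\bar U^{(n)}$ vanishes. For $m\ne n$, the map with entries $U^{(n)}$ in block $n$, $-U^{(m)}$ in block $m$, and zero elsewhere is neutral. By (18), $\bar U^{(m)}=0$. Thus $\theta=0$, a contradiction.

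*Cases (c) and (d).* For a free mode, let $\hat U^{(n)}=\bar U^{(n)}$. For a compact mode, $\bar U^{(n)}=0$, and we pass to a subsequence along which $U_j^{(n)}\to\hat U^{(n)}$. Since $F$ is coercive, $\Phi(x_j)$ is bounded. Therefore
$$(\bar G+\bar H)\times_1\hat U^{(1)}\cdots\times_N\hat U^{(N)}=0.\tag{19}$$

In case (c), let $P_n$ be the orthogonal projector onto $\ker\hat U^{(n)}$. In case (d), let it be the coordinate projector onto the indices of the zero columns of $\hat U^{(n)}$. In both cases $P_n=0$ for compact modes.

The operator $\mathcal NS=\sum_nS\times_nP_n$ is a sum of commuting orthogonal projectors, so its eigenvalues lie in $\{0,\dots,N\}$. Let $\bar G_i$ and $\bar H_i$ be the components of $\bar G$ and $\bar H$ with eigenvalue $i$. Then
$$\bar G_0+\bar H_0=0.\tag{20}$$
In case (c), this follows from (19) because $\hat U^{(n)}$ is injective on $\ker P_n$. In case (d), it follows because nonnegative terms in (19) cannot cancel.

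Let $n_0$ be the number of free modes, and let $\epsilon>0$. Define $\Xi x$ to be zero in the compact modes, and in the other blocks set
$$\delta U^{(n)}=U^{(n)}(P_n-\epsilon I),\qquad\delta H=-NH,\qquad\delta G=(n_0\epsilon-\mathcal N)(G+H)+NH .$$
Multilinearity gives $D\Phi(x)\,\Xi x=0$. By the assumed invariances, the factor penalties and $J_H$ are constant along $x+s\Xi x$ for small $s\ge0$.

So is $J_G$. This is trivial in case (c). In case (d), $\mathcal N$ is diagonal. At a zero entry of $G$ with eigenvalue $i$, the entry of $\delta G$ is $N-i+n_0\epsilon$ times that of $H$. It is thus nonnegative, and it vanishes outside the prescribed support.

Hence $\Xi$ is neutral. On the other hand,
$$\langle\theta,\Xi\theta\rangle=-\epsilon\sum_nw_n\|\bar U^{(n)}\|_F^2+n_0\epsilon w_G\langle\bar G,\bar G+\bar H\rangle_F-\sum_{i=0}^NK_i,$$
where
$$K_i=iw_G\|\bar G_i\|_F^2-(N-i)w_G\langle\bar G_i,\bar H_i\rangle_F+Nw_H\|\bar H_i\|_F^2 .$$
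For $i\ge1$, the form $K_i$ is positive definite, since (3) gives $(N-i)^2w_G<4iNw_H$. By (20), $K_0=N(w_G+w_H)\|\bar H_0\|_F^2$.

If $(\bar G,\bar H)\ne0$, then $\sum_iK_i>0$, and $\langle\theta,\Xi\theta\rangle<0$ for small $\epsilon$. If $(\bar G,\bar H)=0$, then $\langle\theta,\Xi\theta\rangle=-\epsilon$. Both contradict (18). ∎

### Proof of Proposition 5

Take $I_n=R_n=1$, so that $\Phi=(G+H)\pi$ with $\pi=\prod_nu_n$.

(a) Let $F(z)=\frac12(z-1)^2$, $J_G=G^2$, $J_H=H^2$ and $Q=0$. Let each $J_n$ be the indicator of $[1,\infty)$. At a critical point, $2G=2H=(1-z)\pi$, where $z=\Phi(x)$. Hence $z=\pi^2/(1+\pi^2)\in(0,1)$.

The derivative of the loss in $u_1$ is then $(z-1)z/u_1<0$. Since the normal cone of $[1,\infty)$ lies in $(-\infty,0]$, this contradicts criticality. By Lemma 12, no run converges.

(b) Use no penalties, weights satisfying (3), and
$$F(z)=\mu-\tfrac\mu2z^2+\mu(|z|-1)_+^2 .$$
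This loss is nonnegative, coercive, semialgebraic and $\mu$-weakly convex, with a Lipschitz derivative. So Assumption 1 holds, and Proposition 2(c) gives Assumption 2.

Start from $x_0=0$, $z_0=0$ and $Y_0=\mu$. Then $x_k=0$ for all $k$, and
$$F'(z_{k+1})+\gamma z_{k+1}=Y_k,\qquad Y_{k+1}=F'(z_{k+1}).$$
By induction, $0<|Y_k|\le\mu$ and $0<|z_{k+1}|<3/2$. Convergence would force $z_k\to0$. But then eventually $|z_{k+1}|=\frac\mu{\gamma-\mu}|z_k|\ge|z_k|>0$, which is impossible. ∎

## C Analysis of the Unpenalized Model

We restrict $x$ to the subspace $\{H\in\mathcal H\}$, where $f=F\circ\Phi$ is smooth on its open domain.

The tensors of multilinear rank $\nu=(\nu_1,\dots,\nu_N)$ form a smooth semialgebraic manifold $\mathcal M_\nu$. Let $\mathcal U_n$ be the span of the mode-$n$ fibers of $Z\in\mathcal M_\nu$. The tangent space at $Z$ is spanned by $\bigotimes_n\mathcal U_n$ and the tensors $Z\times_nA$, with $A$ square (Koch and Lubich, 2010). We also regard tensors as multilinear forms.

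**Lemma 13.** Under Assumption 3, almost every $b$ has the following property. Suppose $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$, all factors of $x$ are nonzero, and $U^{(1)},U^{(2)}$ have rank at least two. Then $\Phi(x)$ has multilinear rank $R=(R_1,\dots,R_N)$, and near $x$,
$$0\le f-f(x)\le C\|\nabla f\|^2 .$$

**Proof.** *Generic properties.* Since $\chi'\ne0$, the derivative of $\nabla F(Z)$ in $b$ is invertible. By parametric transversality, for almost every $b$, all critical points of $F$ on each $\mathcal M_\nu$ are nondegenerate.

The equation $E=\nabla F(Z)$ also determines $b$ as a smooth function of $(Z,E)$. So almost every $b$ admits no such pair in a given semialgebraic set of dimension less than $\prod_nI_n$. The normal bundle of $\mathcal M_\nu$ has exactly that dimension. We exclude three sets.

- **(E1)** $E$ is normal to $\mathcal M_\nu$ at $Z\ne0$, and for some $n$ with $\nu_n<\min\{I_n,\prod_{m\ne n}\nu_m\}$, it is orthogonal to $\mathbb R^{I_n}\otimes\bigotimes_{m\ne n}\mathcal U_m$.
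- **(E2)** $E$ is normal to $\mathcal M_{(1,\dots,1)}$ at $Z=v_1\otimes\cdots\otimes v_N\ne0$, and the form $E(\cdot,\cdot,v_3,\dots,v_N)$ on $v_1^\perp\times v_2^\perp$ does not have full rank.
- **(E3)** $Z=0$, and $E$ is normal to $\mathcal M_{(1,\dots,1)}$ at some tensor of unit norm.

For (E1), take a nonzero $y\perp\mathcal U_n$ and a nonzero $S\in\bigotimes_{m\ne n}\mathcal U_m$ orthogonal to the rows of the mode-$n$ unfolding of $Z$. Then $y\otimes S$ is normal but violates the extra orthogonality. For (E2), the normal space contains $v_1^\perp\otimes v_2^\perp\otimes v_3\otimes\cdots\otimes v_N$. So both conditions cut out a proper algebraic subset of each normal space. The set (E3) has dimension at most $\prod_nI_n-1$.

*A consequence of second-order stationarity.* Let $Z=\Phi(x)$ have multilinear rank $\nu$, and put $E=\nabla F(Z)$. Variations of $G$ and the variations $\delta U^{(n)}=AU^{(n)}$ show that the range of $D\Phi(x)$ contains the tangent space of $\mathcal M_\nu$. So $E$ is normal to it.

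Call mode $n$ *deficient* if $\nu_n<R_n$. For such a mode, we claim that
$$E\perp\mathbb R^{I_n}\otimes\bigotimes_{m\ne n}\operatorname{range}U^{(m)}.\tag{21}$$
Write the mode-$n$ unfolding of $Z$ as $U^{(n)}W$, where $W$ is formed from the cores and the other factors. Some unit vector $e$ satisfies $U^{(n)}e=0$ or $e^\top W=0$. For arbitrary $y$ and $S$, add $s\,ye^\top$ to $U^{(n)}$ and $t\,e\otimes S$ to $G$, with $e$ in mode $n$. The represented tensor becomes
$$Z+sA_1+tA_2+stA_3,\qquad A_3=y\otimes\big(S\times_{m\ne n}U^{(m)}\big),$$
where $A_1=0$ or $A_2=0$. The Hessian of the loss in $(s,t)$ thus has a zero diagonal entry and off-diagonal entry $\langle E,A_3\rangle_F$. Positive semidefiniteness forces the latter to vanish, which proves (21).

*No mode is deficient.* If $Z=0$, all modes are deficient. Choosing nonzero vectors in the ranges of the factors, (21) gives (E3). So $Z\ne0$. By (21) and the exclusion of (E1), each deficient mode satisfies $\nu_n=\prod_{m\ne n}\nu_m$.

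If only mode $n$ is deficient, this gives $\nu_n=\prod_{m\ne n}R_m\ge R_n$, a contradiction.

If two modes are deficient, their two equations force all other $\nu_m$ to equal $1$. Since $N\ge3$ and $R_m\ge2$, a third mode is then deficient, and its equation gives $\nu=(1,\dots,1)$. Write $Z=v_1\otimes\cdots\otimes v_N$. For $n=1,2$, the range of $U^{(n)}$ contains a nonzero vector orthogonal to $v_n$. By (21), the form in (E2) has nontrivial left and right kernels, which is excluded.

Thus $\nu=R$, and near $x$ the map $\Phi$ is a submersion into $\mathcal M_R$. The Hessian of $F|_{\mathcal M_R}$ at the critical point $Z$ is semidefinite and nondegenerate, hence positive definite. The asserted inequalities hold for $F|_{\mathcal M_R}$ near $Z$, and they pull back through the submersion. ∎

### Proof of Theorem 7

Fix $b$ as in Lemma 13. By Proposition 2(c), Theorem 3 applies. For large $\rho$, all runs converge and $\sum_ka_k$ is uniformly bounded.

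*Step 1: ranks of the limiting factors.* Fix $n$. Let $P=I$ or, if $n\in\{1,2\}$, let $P=ee^\top$ for a unit vector $e$. Define $\Xi x$ by
$$\delta U^{(n)}=U^{(n)}P,\qquad\delta G=-G\times_nP,\qquad\delta H=-H\times_nP,$$
with the other blocks zero. This map is self-adjoint, preserves $\{H\in\mathcal H\}$, and satisfies $D\Phi(x)\,\Xi x=0$. Hence $\langle p_{k+1},\Xi x_{k+1}\rangle=0$. For $\Theta(x)=\langle x,\Xi x\rangle$, inequality (8) gives
$$|\Theta(x_{k+1})-\Theta(x_k)|=|2\langle\Delta_k,\Xi x_{k+1}\rangle-\Theta(\Delta_k)|\le C\rho^{-1/4}a_k .$$
By (5) and compactness, $\Theta(x_0)$ has a positive lower bound, uniformly in $P$. For large $\rho$ we therefore have $\Theta(x_*)>0$, so $U_*^{(n)}P\ne0$. Thus every limiting factor is nonzero, and the first two have full column rank.

*Step 2: strict saddles are unstable.* By (4), after the first iteration the algorithm is a smooth map $\Psi$ of $(x,Z)$. The merit is a smooth function $V(x,Z)$, and its gradient vanishes at the limit $\xi_*=(x_*,Z_*)$. Apply Lemma 9 with a larger radius. For fixed large $\rho$, there is $c_1>0$ such that, near $\xi_*$,
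$$V(\xi)-V(\Psi(\xi))\ge c_1\|\nabla V(\Psi(\xi))\|^2 .$$
Let $L=D\Psi(\xi_*)$, and let $\mathfrak q$ be the quadratic Taylor term of $V$ at $\xi_*$. Put $\xi=\xi_*+sy$, divide by $s^2$, and let $s\to0$. For some $c_2\in(0,1)$ and all $y$,
$$\mathfrak q(y)-\mathfrak q(Ly)\ge c_1\|\nabla\mathfrak q(Ly)\|^2\ge c_2|\mathfrak q(Ly)| .$$
Suppose $\nabla^2f(x_*)$ has a negative direction $\delta x$. Then $y=(\delta x,D\Phi(x_*)\delta x)$ has $\mathfrak q(y)<0$, and induction gives $|\mathfrak q(L^ky)|\ge(1-c_2)^{-k}|\mathfrak q(y)|$. Hence $L$ has an eigenvalue of modulus greater than one.

*Step 3: almost every run avoids them.* The map $\Psi$ depends smoothly on $1/\rho$. At $1/\rho=0$, its Jacobian is block triangular with invertible diagonal blocks $I$ and $(\nabla^2F(Z^+)+\gamma I)^{-1}\nabla^2F(Z)$. By the proof of Lemma 9, all states with $k\ge1$ lie in a compact subset of the domain of $\Psi$ that is independent of $\rho$. For large $\rho$, $\Psi$ is therefore a local diffeomorphism near that set. In the same way, differentiating in $(x_0,Y_0)$ shows that $T_0\mapsto(x_1,Z_1)$ is a submersion near $\mathcal T_0$.

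We use the center-stable manifold theorem (Shub, 1987, Theorem III.7). If a fixed point of a local diffeomorphism has an eigenvalue of modulus greater than one, then the forward orbits that stay in a small neighborhood of it lie in a submanifold of positive codimension.

Countably many such neighborhoods cover the unstable limits of Step 2, and preimages of null sets under submersions are null. So $\nabla^2f(x_*)\succeq0$ for almost every $T_0$.

*Step 4: the rate.* For these starting points, Lemma 13 shows that $x_*$ is a local minimizer and that $Z_*$ has multilinear rank $R$. With (7) and (8), it also gives, for large $k$,
$$0\le V_{k+1}-f(x_*)\le C(\|p_{k+1}\|^2+\varepsilon_{k+1}^2)\le C'\rho\,(V_k-V_{k+1}).$$
Thus $V_k-f(x_*)$ decays geometrically. By (7), so do $d_k$ and $\varepsilon_k$, and hence so does $\|T_{k+1}-T_k\|$. Summing the tail completes the proof. ∎

## References

- L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
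- J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
- J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 2014.
- J. Bolte, S. Sabach, and M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Math. Oper. Res.*, 2018.
- D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 2021.
- T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
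- L. El Bourkhissi and I. Necoara. Convergence rates for an inexact linearized ADMM for nonsmooth nonconvex optimization with nonlinear equality constraints. arXiv:2503.01060, 2025.
- A. Frandsen and R. Ge. Optimization landscape of Tucker decomposition. arXiv:2006.16297, 2020.
- W. Gao, D. Goldfarb, and F. Curtis. ADMM for multiaffine constrained optimization. *Optim. Methods Softw.*, 2020.
- V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations*, 2007.
- L. T. K. Hien and D. Papadimitriou. An inertial ADMM for a class of nonconvex composite optimization with nonlinear coupling constraints. arXiv:2212.11336, 2022.
- S. Hu and K. Ye. Generic linear convergence for algorithms of non-linear least squares over smooth varieties. arXiv:2503.06877, 2025.
- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 2023.
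- C. Josz, L. Lai, and X. Li. Proximal random reshuffling under local Lipschitz continuity. arXiv:2408.07182, 2024.
- O. Koch and C. Lubich. Dynamical tensor approximation. *SIAM J. Matrix Anal. Appl.*, 2010.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- K. Kurdyka, P. Orro, and S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.*, 2000.
- J. Lee, M. Simchowitz, M. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- H. Lin, J. Yang, S. Chen, and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- D. A. Tarzanagh and G. Michailidis. Regularized and smooth double core tensor factorization for heterogeneous data. *J. Mach. Learn. Res.*, 23, 2022.
- A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 2020.
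- W. Yang. Controlled block proximal linearized method for nonconvex and nonsmooth optimization. arXiv:2610.34390, 2026.
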